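\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{con}{Contribution}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\scan}{\textsc{scan}}

\begin{document}

\title{A Short Proof for Distribution-Free, Size Adaptive\\ Submatrix Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a large matrix with independent entries hides an elevated submatrix of unknown size. Liu and Guo showed that Bonferroni-corrected permutation scan tests detect it at the same first-order threshold as the scan test that knows both the size and the noise distribution. We give a short, self-contained proof, which uses a monotone coupling and the inequalities of Markov and Chebyshev. One argument covers both permutation schemes, as well as the accelerated test on an approximation net. It also shows that three hypotheses of the original theorem are unnecessary.
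\end{abstract}

\section{Introduction} \label{sec:intro}

Bi-clustering methods search a data matrix for a set of rows and a set of columns that meet in unusually large entries. Such a search returns an answer even on pure noise, so it needs to be accompanied by a test of significance. In practice one rarely knows the noise distribution or the size of the submatrix. The first difficulty can be met by permuting the data, and the second by a Bonferroni correction. This paper gives an elementary explanation of why neither step costs any power to first order.

\subsection{Submatrix detection}

Write $[M]=\{1,\dots,M\}$. We observe a matrix $\bX=(X_a)$ with independent entries, indexed by the cells $a\in[M]\times[N]$. Under the null hypothesis $H_0$ the entries are identically distributed. Under the alternative, those in some submatrix are stochastically larger than the others. Let $\bbS_{s,t}$ be the collection of sets $\mathcal I\times\mathcal J\subset[M]\times[N]$ with $|\mathcal I|=s$ and $|\mathcal J|=t$. The sum over an arbitrary set $T$ of cells and the scan statistic of size $(s,t)$ are
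\[
Y_T(\bX)=\sum_{a\in T}X_a,\qquad \scan_{s,t}(\bX)=\max_{S\in\bbS_{s,t}}Y_S(\bX).
\]

\citet{BI} found the detection threshold of the scan test when the noise distribution is known. \citet{AL} reached the same threshold by permutation when the size of the submatrix is known. The main theorem of \citet{LG}, Theorem~3 in their arXiv version, reaches it when neither is known.

The proofs in the last two papers fix the data and apply Bernstein's inequality for sampling without replacement. The resulting bound involves the largest entry, the sample mean and the sample variance, and each must then be controlled. Permutation within rows requires a separate argument, with a truncation of the left tail and a second concentration bound for the row variances.

We proceed differently. A coupling first replaces all elevated entries by entries with one common, barely detectable signal level. We then take an expectation over the data with the permutation held fixed, so that the entries are still independent.

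\begin{con}
We prove the main theorem of \citet{LG} by a single first-moment calculation, valid for both permutation schemes. No concentration inequality for sampling without replacement is used, and there is no truncation and no estimate of a sample maximum or variance. The proof dispenses with hypotheses (a), (b) and (c) of Theorem~\ref{thm:old} below. Hypothesis (b) is one that \citet{AL} suspected to be artificial but could not remove.
\end{con}

\citet{LG} also accelerate their test by trying only the sizes in a sparse net.

\begin{con}
The same calculation gives the power of the accelerated test, again without those three hypotheses. The only additional step is to round the true size up to a point of the net.
\end{con}

\subsection{More related work}

The conditional approach described above comes from \citet{ACTW}, who treat the detection of an interval, and it rests on the comparison of sampling with and without replacement by \citet{H63}. \citet{SCAH} study permutation tests for many data streams under a size condition similar to (a). For recent work on submatrix detection with known noise distribution, see \citet{KC} and \citet{GM}.

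Each ingredient of our proof has precedents. The cancellation behind our coupling is the one that makes the two-sample permutation test unbiased \citep[Chapter~5]{LR}. Treating the data and the permutation as jointly random goes back to \citet{H52}. It appears in the general power analyses of \citet{KBW} and \citet{Dob}, and the latter also separates signal from noise for maxima of linear statistics. Those two analyses aim at optimal rates, whereas here the constant matters. Bounding the overlap of two random sets by a binomial variable is a standard step in second-moment lower bounds; see, for example, \citet{AV}. We are not aware of earlier work that combines these ideas to obtain the sharp threshold of a permutation scan test.

\subsection{Content}

Section~\ref{sec:bound} sets out the model and recalls what is known when the size is given. Section~\ref{sec:bonf} states the main theorem, and Section~\ref{sec:net} its accelerated version. All proofs are in Section~\ref{sec:proof}, and they use none of the results cited above. The tests themselves are unchanged, so we refer to \citet{LG} for simulations.

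\section{The detection boundary} \label{sec:bound}

Fix a distribution $\nu$ with mean $0$ and variance $1$. Let $\phi(\theta)=\int e^{\theta x}\,\nu(dx)$, and suppose that $\theta_*=\sup\{\theta:\phi(\theta)<\infty\}$ is positive, possibly infinite. The natural exponential family generated by $\nu$ has the densities
\begin{equation} \label{exp}
f_\theta(x)=e^{\theta x}/\phi(\theta),\qquad 0\le\theta<\theta_*,
\end{equation}
with respect to $\nu$. The alternative with size $(m,n)$ and signal level $\theta_\ddag>0$ is the following.
\begin{quote}
$H_1(m,n)$: The entries are independent, and there is $S^*\in\bbS_{m,n}$ such that $X_a\sim f_{\theta_a}$ with $\theta_a\ge\theta_\ddag$ for $a\in S^*$, while $X_a\sim\nu$ for $a\notin S^*$.
\end{quote}
Everything except $\nu$ may vary with the matrix. We work in the regime
\begin{equation} \label{cond}
M,N,m,n\to\infty,\qquad m=o(M),\quad n=o(N),\qquad \frac{\log(M\vee N)}{m\wedge n}\to0,
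\end{equation}
and under the signal condition
\begin{equation} \label{signal}
\liminf\frac{\theta_\ddag\sqrt{mn}}{\sqrt{2\Lambda}}>1,\qquad\text{where }\Lambda=m\log\frac Mm+n\log\frac Nn.
\end{equation}
This is the boundary that \citet{BI} obtained for the scan test calibrated with knowledge of $\nu$. Under further conditions, which in particular make the sum of all entries uninformative, they showed that no test improves on the constant $1$.

To calibrate without knowing $\nu$, let $\Pi$ be one of two groups of permutations of the cells:
\begin{itemize}
\item $\Pi_1$, the permutations that keep every cell in its own row;
\item $\Pi_2$, all permutations.
\end{itemize}
With $\bX_\pi=(X_{\pi(a)})$, the permutation $p$-value at size $(s,t)$ is
\begin{equation} \label{perm}
\fP_{s,t}(\bX)=\frac{|\{\pi\in\Pi:\scan_{s,t}(\bX_\pi)\ge\scan_{s,t}(\bX)\}|}{|\Pi|}.
\end{equation}
We recall the known result for comparison.

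\begin{thm}[\citealp{AL}, Theorem 2] \label{thm:old}
Assume $H_1(m,n)$, \eqref{cond} and \eqref{signal}. Assume also that
\begin{enumerate}
\item[(a)] $\log^3(M\vee N)/(m\wedge n)\to0$;
\item[(b)] the support of $\nu$ is bounded above, or $\max_{a\in S^*}\theta_a\le\bar\theta$ for a fixed $\bar\theta<\theta_*$;
\item[(c)] in the case $\Pi=\Pi_1$, $\phi$ is finite at some negative point.
\end{enumerate}
Then $\fP_{m,n}(\bX)\to0$ in probability.
\end{thm}

\section{Bonferroni permutation test} \label{sec:bonf}

When the size is unknown, \citet{LG} try all $MN$ sizes and report
\begin{equation} \label{bonf}
\fP(\bX)=\min\Big(MN\min_{(s,t)\in[M]\times[N]}\fP_{s,t}(\bX),\,1\Big).
\end{equation}
Their main theorem says that $\fP(\bX)\to0$ in probability under the hypotheses of Theorem~\ref{thm:old}.\footnote{Their statement imports all the hypotheses of Theorem~\ref{thm:old}, but omits \eqref{signal} when listing them. Their proof uses \eqref{signal}, and a signal condition is needed, since otherwise the alternative can be arbitrarily close to the null.} It is therefore contained in the following result.

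\begin{thm} \label{thm:bonf}
Let $\Pi=\Pi_1$ or $\Pi_2$. Under $H_0$, we have $\P(\fP(\bX)\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. Under $H_1(m,n)$, if \eqref{cond} and \eqref{signal} hold, then $\fP(\bX)\to0$ in probability.
\end{thm}

No upper bound on the signal is needed, for a simple reason. If the elevated entries are increased, a submatrix that contains $S^*$ gains the whole increase, and no rearranged submatrix can gain more.

\section{The accelerated test} \label{sec:net}

\subsection{The approximation net}

The following net is the one used by \citet{LG}.

\begin{Def}
Let $k\ge1$ be an integer. The $k$-binary approximation of a positive integer is obtained by replacing all its binary digits after the leading $k$ with zeros. The net $S_k(M)$ consists of the $k$-binary approximations of $1,\dots,M$.
\end{Def}

The net has at most $2^{k-1}(1+\log_2M)$ points. The proof of Liu and Guo rounds the true size down to the net. Since we want a submatrix that contains $S^*$, we round up. They do the same in one of their simulations, and \citet{ACTW} likewise approximate intervals from outside.

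\begin{lem} \label{lem:net}
For every integer $1\le m\le M/2$ there is $s\in S_k(M)$ with $m\le s\le(1+2^{1-k})m$.
\end{lem}

\subsection{Test power on the net}

With $G=S_{k_M}(M)\times S_{k_N}(N)$, the accelerated $p$-value is
\begin{equation} \label{acc}
\fP_{k_M,k_N}(\bX)=\min\Big(|G|\min_{(s,t)\in G}\fP_{s,t}(\bX),\,1\Big).
\end{equation}
The next result contains Theorem~4 of \citet{LG}.

\begin{thm} \label{thm:net}
If $k_M,k_N\to\infty$, then Theorem~\ref{thm:bonf} holds with $\fP_{k_M,k_N}$ in place of $\fP$.
\end{thm}

\section{Technical proofs} \label{sec:proof}

We first record two standard properties of the family \eqref{exp}.

It is stochastically increasing. Indeed, for $\theta<\theta'$ the ratio $f_{\theta'}/f_\theta$ is increasing, so $f_{\theta'}-f_\theta$ changes sign once, from negative to positive. Its total $\nu$-integral is zero, so its integral over every upper half-line is nonnegative.

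Next, $(1+x^2)(1+e^{\theta x})$ is $\nu$-integrable for $0\le\theta<\theta_*$. By dominated convergence, $\phi$ is twice continuously differentiable on $[0,\theta_*)$, with one-sided derivatives $\phi'(0)=0$ and $\phi''(0)=1$. Also $\phi\ge1$, by Jensen's inequality. Hence, as $\theta\downarrow0$,
\begin{equation} \label{taylor}
\phi(\theta)-1\sim\frac{\theta^2}{2},\qquad
\int xf_\theta\,d\nu=\frac{\phi'(\theta)}{\phi(\theta)}\sim\theta,\qquad
\int x^2f_\theta\,d\nu=\frac{\phi''(\theta)}{\phi(\theta)}\to1.
\end{equation}

Both theorems follow from one lemma.

\begin{lem} \label{lem:main}
Assume $H_1(m,n)$ and \eqref{cond}, and let $c>1$ be a constant such that $mn\theta_\ddag^2\ge2c\Lambda$ eventually. Let $s\ge m$ and $t\ge n$ be nonrandom integers with $s/m\to1$ and $t/n\to1$. Then, for $\Pi=\Pi_1$ or $\Pi_2$,
\[
\log\fP_{s,t}(\bX)\le(1-c+o_P(1))\Lambda.
\]
\end{lem}

\subsection{Proof of Lemma~\ref{lem:main}}

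Define $\theta>0$ by $mn\theta^2=2c\Lambda$. By \eqref{cond}, we have $\Lambda\to\infty$ and $\theta\to0$. Thus eventually $\theta\le\theta_\ddag$, $2\theta<\theta_*$, $s<M$ and $t<N$, which we now assume. Fix $R\in\bbS_{s,t}$ containing $S^*$.

\paragraph{Step 1: lowering the signal.}
Let $\bZ$ have independent entries, with law $f_\theta$ on $S^*$ and $\nu$ elsewhere. Generate $X_a$ and $Z_a$ by applying their quantile functions to a common uniform variable, independently for each cell. By stochastic monotonicity, $\bX-\bZ$ is nonnegative and vanishes outside $S^*$. So for every set $T$ of cells,
\begin{equation} \label{cancel}
Y_T(\bX-\bZ)\le Y_R(\bX-\bZ).
\end{equation}
If $\pi$ is counted in \eqref{perm}, then $Y_{\pi(S)}(\bX)\ge Y_R(\bX)$ for some $S\in\bbS_{s,t}$. By \eqref{cancel}, this implies $Y_{\pi(S)}(\bZ)\ge Y_R(\bZ)$. Therefore
\begin{equation} \label{key}
\fP_{s,t}(\bX)\le e^{-\theta Y_R(\bZ)}\,W,\qquad\text{where }
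W=\sum_{S\in\bbS_{s,t}}\frac1{|\Pi|}\sum_{\pi\in\Pi}e^{\theta Y_{\pi(S)}(\bZ)}.
\end{equation}

\paragraph{Step 2: the unpermuted sum.}
By \eqref{taylor}, the variable $\theta Y_R(\bZ)$ has mean $(1+o(1))mn\theta^2=(2c+o(1))\Lambda$ and variance $O(st\theta^2)=O(\Lambda)$. Chebyshev's inequality gives
\begin{equation} \label{cheb}
\theta Y_R(\bZ)=(2c+o_P(1))\Lambda.
\end{equation}

\paragraph{Step 3: the permuted sums.}
Put $w_a=\E e^{\theta Z_a}$. This equals $\phi(\theta)$ outside $S^*$ and $\phi(2\theta)/\phi(\theta)$ on $S^*$. Since $\phi\ge1$,
\begin{equation} \label{weights}
w_a\le\phi(\theta)+(\phi(2\theta)-1)\,\mathbf 1\{a\in S^*\}.
\end{equation}
Fix $S\in\bbS_{s,t}$, and let $\pi$ be uniform on $\Pi$ and independent of $\bZ$. Reveal the images $\pi(a)$, $a\in S$, one at a time. Given the earlier images, the next is uniform over the cells still available to it. Under $\Pi_1$ there are at least $N-t$ such cells, of which at most $n$ lie in $S^*$. Under $\Pi_2$ there are at least $MN-st\ge M(N-t)$, of which at most $mn\le Mn$ lie in $S^*$. In both cases the next image falls in $S^*$ with conditional probability at most
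\[
p=\frac n{N-t}\to0.
\]
We first integrate out $\bZ$, whose entries are independent. We then integrate out the images from last to first, using \eqref{weights} each time. This gives
\[
\E e^{\theta Y_{\pi(S)}(\bZ)}=\E\prod_{a\in S}w_{\pi(a)}
\le\big[\phi(\theta)+p\,(\phi(2\theta)-1)\big]^{st}.
\]
The right side does not depend on $S$. By \eqref{taylor}, the bracket equals $1+(1+o(1))\theta^2/2$, so the right side is at most $e^{(c+o(1))\Lambda}$. The number of choices of $S$ is
\[
\binom Ms\binom Nt\le\Big(\frac{eM}m\Big)^{s}\Big(\frac{eN}n\Big)^{t}=e^{(1+o(1))\Lambda},
\]
where we used $s\ge m$ and $t\ge n$, and then $M/m\to\infty$ and $N/n\to\infty$. Hence $\E W\le e^{(1+c+o(1))\Lambda}$. Since $\Lambda\to\infty$, Markov's inequality gives
\begin{equation} \label{markov}
\log W\le(1+c+o_P(1))\Lambda.
\end{equation}
Substituting \eqref{cheb} and \eqref{markov} into \eqref{key} proves the lemma. \qed

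\subsection{Proof of Theorem~\ref{thm:bonf}}

The level follows from the classical argument. Fix $(s,t)$ and $u\in(0,1)$, and let $A=\{\sigma\in\Pi:\fP_{s,t}(\bX_\sigma)\le u\}$. If $A$ is nonempty, choose $\sigma\in A$ with the smallest value of $\scan_{s,t}(\bX_\sigma)$. As $\Pi$ is a group, $|A|/|\Pi|\le\fP_{s,t}(\bX_\sigma)\le u$. Under $H_0$, every fixed permutation preserves the law of $\bX$, so $\P(\fP_{s,t}(\bX)\le u)=\E|A|/|\Pi|\le u$. Take $u=\alpha/(MN)$ and sum over the $MN$ sizes.

Under the alternative, \eqref{signal} supplies a constant $c>1$ as in Lemma~\ref{lem:main}, and \eqref{cond} gives $\log(MN)=o(m\wedge n)=o(\Lambda)$. The lemma with $(s,t)=(m,n)$ yields
\[
\log\fP(\bX)\le\log(MN)+\log\fP_{m,n}(\bX)\le(1-c+o_P(1))\Lambda,
\]
which tends to $-\infty$ in probability. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

If $m<2^k$, take $s=m$. Otherwise put $d=2^{\lfloor\log_2m\rfloor-k+1}$, so that $2^{-k}m<d\le2^{1-k}m$, and take $s=d\lceil m/d\rceil$. Then $m\le s\le m+d\le(1+2^{1-k})m\le M$. Moreover, $s$ is a power of two times an integer not exceeding $2^k$. It is thus its own $k$-binary approximation, and belongs to $S_k(M)$. \qed

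\subsection{Proof of Theorem~\ref{thm:net}}

For the level, take $u=\alpha/|G|$ in the proof of Theorem~\ref{thm:bonf} and sum over $G$. Under the alternative, eventually $m\le M/2$ and $n\le N/2$. Lemma~\ref{lem:net} then provides $(s,t)\in G$ with $s\ge m$, $t\ge n$, $s/m\to1$ and $t/n\to1$. Since $|G|\le MN$, Lemma~\ref{lem:main}, with $c>1$ as before, yields
\[
\log\fP_{k_M,k_N}(\bX)\le\log(MN)+\log\fP_{s,t}(\bX)\le(1-c+o_P(1))\Lambda,
\]
which tends to $-\infty$ in probability. \qed

\end{document}
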